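# The Burst Length That Spatially Coupled LDPC Codes Lose to Weak Noise Is Not Determined by Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under belief-propagation (BP) decoding, a spatially coupled LDPC code recovers a single burst of erasures up to a maximum length, which shrinks when the other bits are noisy. Numerical work has suggested that this loss depends on the noise essentially only through the capacity. We examine this rule for regular ensembles with $3\le d_v<d_c$ and coupling width $w\ge2$, in the limit of large block length followed by weak noise. To first order, no binary memoryless symmetric channel costs more burst length than the erasure channel of the same capacity. Up to absolute constants, the cost of any channel lies between two weighted averages of its entropy and its mean squared error. The Gaussian and the binary symmetric channel cost strictly less than the erasure channel for the $(3,6)$ ensemble with $w=3$ and, for each $w$, for all but finitely many degree pairs. For $(3,6)$ with $w=2$, they cost 77–91% and 27–36% as much, respectively. For fixed $w$, the second fraction tends to zero as $d_v$ grows.

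## I. Introduction

Regular spatially coupled LDPC (SC-LDPC) ensembles approach the capacity of every binary memoryless symmetric (BMS) channel under BP decoding [1], [2]. On memoryless channels, the capacity thus describes their performance almost completely. It is natural to ask whether this remains true when a burst of erasures is added.

Burst correction has been improved by protograph design [3] and by interleaving [4], and coupled codes have recently been designed against pulsed jamming [5]. For the random regular ensemble, Aref, Rengaswamy and Schmalen [6], [7] used density evolution (DE) to compute the longest recoverable burst $b_{\rm BP}$ in background noise. Their curves for the binary erasure channel (BEC) and the Gaussian channel (BiAWGN) nearly coincide at equal capacity. They did not expect exact equality, but concluded that the type of background channel matters little.

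The closest rigorous tools that we know compare DE with an erasure recursion through one parameter, such as the minimum mean squared error (MMSE) or the Bhattacharyya parameter [8]–[10]. They show that a binary symmetric channel BSC($p$) costs at least as much as a BEC($4p(1-p)$) and at most as much as a BEC($2\sqrt p$). This leaves even the order of the loss open. Information combining [11] tracks the entropy, but is not tight even without noise. For randomly punctured ensembles, the noise-free limit is identified in [12].

In this paper, we bound the first-order term. Let $b_0$ be the noise-free burst length, and let a channel $\mathsf c$ have entropy $h$ and MMSE $\mu$. We show that a BEC($h$) loses $\Gamma h+o(h)$ for a constant $\Gamma>0$, and that as $h\to0$,
$$
\ln2\,\big[(1-\rho_-)\mu+\rho_-h\big]-o(h)\le\frac{b_0-b_{\rm BP}(\mathsf c)}{\Gamma}\le\min\big\{h,\;2[(1-\rho_+)\mu+\rho_+h]\big\}+o(h).
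$$
The constants $0<\rho_-\le\rho_+\le1$ come from the scalar noise-free recursion. In particular, the BEC is the *worst* weak noise of a given capacity, and a BSC costs $\Theta(p\log(1/p))$. Sharper bounds separate the BiAWGN channel and the BSC from the BEC whenever $\rho_+<1$. We verify this condition for two infinite families and for the main example of [6].

The proof is a Lyapunov–Schmidt reduction of DE at a critical erasure fixed point. It uses a Hilbert space with two coordinate systems, one diagonalizing the check nodes and the other the variable nodes.

## II. Preliminaries

### A. The Ensemble and the Burst Channel

Consider the regular $(d_v,d_c,w,L,M)$ ensemble of [1] with $3\le d_v<d_c$, $w\ge2$ and $M\to\infty$. Put
$$n=d_v-1,\qquad q=d_c-1,\qquad f(y)=y^n,\qquad g(m)=1-(1-m)^q.$$
Let $K$ be the $(L+w-1)\times L$ matrix with $K_{iz}=1/w$ for $0\le i-z<w$ and zeros elsewhere. Functions, products and inequalities of vectors are componentwise, and a dot denotes the scalar product.

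A burst is a subinterval of $[0,L]$. We describe it by the lengths $a_z$ of its intersections with $[z-1,z]$, so that its length is $|a|=\sum_za_z$.

Channels and messages are symmetric densities of log-likelihood ratios (LLRs), with variable-node operation $\circledast$ and check-node operation $\boxplus$ [13]. Let $V$ be their real span modulo the perfect density $\Delta_\infty$. The perfect density is then $0$. With $\mathsf e=\Delta_0$, the BEC($\varepsilon$) is $\varepsilon\mathsf e$. For a background channel $\mathsf c$, the DE map is
$$
\mathsf m=K\mathsf x,\qquad \mathsf y=K^\top\mathsf m^{\boxplus q},\qquad \mathsf T(\mathsf x)=\big(a\mathsf e+(1-a)\mathsf c\big)\circledast\mathsf y^{\circledast n}.\tag{1}
$$
The densities form a compact convex set under weak convergence, and both operations are continuous on it. DE started from $\mathsf e$ converges to the most degraded fixed point [13], [14].

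We call a burst *fatal* if $\mathsf T$ has a nonzero fixed point. Let $b_{\rm BP}(\mathsf c)$ be the infimum of the lengths of fatal bursts. As in [7], this refers to the worst starting point. Write $b(\varepsilon)=b_{\rm BP}(\varepsilon\mathsf e)$ and $b_0=b(0)$. We assume that the chain is long enough that $b_0<L$.

On the BEC, (1) becomes
$$
m=Kx,\qquad y=K^\top g(m),\qquad \Phi_{a,\varepsilon}(x)=\big(a+(1-a)\varepsilon\big)f(y).\tag{2}
$$
By monotonicity, $a$ is fatal on the BEC exactly when some nonzero $x\in[0,1]^L$ is a *subsolution*, meaning $x\le\Phi_{a,\varepsilon}(x)$. Since $f(y_z)\le(q\max_{z'} x_{z'})^2$, every nonzero subsolution satisfies
$$\max_zx_z\ge q^{-2}.\tag{3}$$
Hence the infimum $b(\varepsilon)$ is attained, and $b(\varepsilon)\ge q^{-2}-\varepsilon$.

### B. Two Representations of the Entropy

For an LLR $\ell$ with density $\mathsf x$, put $\zeta=\operatorname{sech}(\ell/2)$ and
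$$
\mu_k(\mathsf x)=1-\mathbb E\tanh^{2k}(\ell/2),\qquad \hat{\mathsf x}(\omega)=\mathbb E\,e^{-\ell/2+\mathrm i\omega\ell}=\mathbb E[\zeta\cos\omega\ell].
$$
The MMSE is $\mu=\mu_1=\mathbb E\zeta^2$, and the Bhattacharyya parameter is $Z=\hat{\mathsf x}(0)=\mathbb E\zeta$. Thus $\mu\le Z\le\sqrt\mu$. These functionals and the entropy $H$ extend linearly to $V$ and equal one at $\mathsf e$. For densities,
$$
1-\mu_k(\mathsf a\boxplus\mathsf b)=(1-\mu_k(\mathsf a))(1-\mu_k(\mathsf b)),\qquad \widehat{\mathsf a\circledast\mathsf b}=\hat{\mathsf a}\,\hat{\mathsf b}.\tag{4}
$$

We need two known inequalities [8], [9]. The first is $\mu(\mathsf a\circledast\mathsf b)\ge\mu(\mathsf a)\mu(\mathsf b)$. The second is $Z(\mathsf m^{\boxplus q})\le g(Z(\mathsf m))$. Equality in the second forces $\mathsf m$ to be an erasure density, because a check node with inputs $\zeta_1,\zeta_2$ outputs
$$\zeta^2=(\zeta_1+\zeta_2-\zeta_1\zeta_2)^2-2\zeta_1\zeta_2(1-\zeta_1)(1-\zeta_2).$$
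The two inequalities give
$$
\mu(\mathsf T(\mathsf x))\ge\Phi_{a,\mu(\mathsf c)}(\mu(\mathsf x)),\qquad Z(\mathsf T(\mathsf x))\le\Phi_{a,Z(\mathsf c)}(Z(\mathsf x)).\tag{5}
$$

Define probability measures on $k\ge1$ and on $\mathbb R$ by
$$\gamma_k=\frac1{2k(2k-1)\ln2},\qquad d\varpi=\frac{\operatorname{sech}(\pi\omega)}{(1+4\omega^2)\ln 2}\,d\omega.$$
It is known that $H=\sum_k\gamma_k\mu_k$ and $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$ [14, Props. 7 and 4]. In particular, $\mu\le H$ on densities.

Next, $\operatorname{sech}(\ell/2)=\int e^{\mathrm i\omega\ell}\operatorname{sech}(\pi\omega)\,d\omega$, and $\varphi(\ell)=e^{\ell/2}\ln(1+e^{-\ell})$ solves $\varphi-2\varphi'=\operatorname{sech}(\ell/2)$. As $\hat{\mathsf x}$ is even, Fourier inversion yields
$$
H(\mathsf x)=\int\hat{\mathsf x}\,d\varpi,\qquad\mu(\mathsf x)=\ln2\int(1+4\omega^2)\,\hat{\mathsf x}\,d\varpi.\tag{6}
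$$
Together with (4), this gives an inner product on $V$ with two representations:
$$
\langle\mathsf a,\mathsf b\rangle:=H(\mathsf a\circledast\mathsf b)=\sum_k\gamma_k\,\mu_k(\mathsf a)\mu_k(\mathsf b)=\int\hat{\mathsf a}\,\hat{\mathsf b}\,d\varpi.\tag{7}
$$
Let $\|\cdot\|$ be its norm. Asymptotic estimates for elements of $V$ refer to this norm.

**Lemma 1.**

(a) Uniformly over densities, $\|\mathsf c\|^2=o(h)$ as $h=H(\mathsf c)\to0$.

(b) If $\mathsf y$ is a density and $\eta=\mathsf y-\mu(\mathsf y)\mathsf e$, then $|\hat\eta(\omega)|\le c_0(1+|\omega|)\|\eta\|^{1/3}$ for an absolute constant $c_0$.

*Proof.* (a) The sequence $\mu_k(\mathsf c)$ is nondecreasing and $\mu_k(\mathsf c)/k$ is nonincreasing. Hence $h\ge\mu_N(\mathsf c)\ln N/(4N)$, and
$$\|\mathsf c\|^2\le\mu_N(\mathsf c)h+\sum_{k>N}\gamma_k\le \frac{4Nh^2}{\ln N}+\frac1N.$$
Take $N=\lceil h^{-1}\sqrt{\ln(1/h)}\rceil$.

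(b) We have $|\hat\eta(\omega)|=|\mathbb E[\zeta(\cos\omega\ell-\zeta)]|\le(1+|\omega|)\,\mathbb E|\ell\zeta|$. The function $|\ell\zeta|^3$ is at most a constant times $\zeta^2(1-\zeta^2)$, whose mean is $\mu_2(\eta)\le\|\eta\|/\sqrt{\gamma_2}$. Apply Hölder's inequality. ∎

## III. The Maximum Burst Length over the Erasure Channel

### A. Critical Fixed Points

Suppose $b(\varepsilon)>0$. We call $(a,x)$ *$\varepsilon$-critical* if $|a|=b(\varepsilon)$ and $x$ is a nonzero fixed point of $\Phi_{a,\varepsilon}$. For $\varepsilon=0$ we simply say *critical*.

Let $I$ be the interval of positions with $a_z+\varepsilon>0$. Neighboring positions share checks, so $x_z>0$ exactly on $I$. Also $x_z<1$, since $x_z=1$ would force $x_{z-1}=1$, and so on past the end of the chain. The Jacobian of $\Phi_{a,\varepsilon}$ at $x$ is therefore nonnegative, has zero rows outside $I$, and is irreducible on $I$.

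**Lemma 2.** If $b(\varepsilon)>0$ and $|a|=b(\varepsilon)$, every nonzero subsolution is a fixed point, and its Jacobian has Perron eigenvalue one.

*Proof.* No nonzero subsolution is strict at all positions of $I$, since the burst could then be shortened. If a subsolution is strict at one position, each iteration spreads strictness to the neighbors in $I$. So it must be a fixed point. If its Perron eigenvalue were not one, a small displacement along plus or minus the Perron vector would be strict on $I$. ∎

Fix a critical pair $(a^*,x^*)$, with $m^*,y^*$ as in (2). Its Jacobian is $J=D_fK^\top D_gK$, where $D_f=\operatorname{diag}(a^*f'(y^*))$ and $D_g=\operatorname{diag}(g'(m^*))$. Let $r$ be the Perron vector, and put
$$\nu=Kr,\qquad\psi=K^\top D_g\nu.$$
Then $D_f\psi=r$ and $\psi^\top J=\psi^\top$, and the eigenvalue one is simple. Both $\psi_z$ and $y^*_z$ are positive in and next to $I$. Define
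$$
\mathbf A=\tfrac12D_fK^\top\big(|g''(m^*)|\nu^2\big),\qquad\mathbf B=\tfrac12a^*f''(y^*)\psi^2,\qquad\mathbf C=(1-a^*)f(y^*).
$$
The numbers $A=\psi\cdot\mathbf A$, $B=\psi\cdot\mathbf B$ and $C=\psi\cdot\mathbf C$ are positive, the last because $b_0<L$. The ratio
$$\rho=B/A$$
compares the convexity of the variable nodes with the concavity of the check nodes. It is continuous on the compact set of critical pairs. Let $\rho_-$ and $\rho_+$ be its minimum and maximum.

We argue along sequences and omit the sequence index. Suppose $(a,\bar x)\to(a^*,x^*)$, $\sigma\to0$, $\varepsilon=O(\sigma^2)$, and $v=r\tau+o(\sigma)$ with $\tau=O(\sigma)$. Let $\bar J$ be the Jacobian of $\Phi_{a,0}$ at $\bar x$. Taylor's formula reads
$$
\Phi_{a,\varepsilon}(\bar x+v)=\Phi_{a,0}(\bar x)+\bar Jv+(\mathbf B-\mathbf A)\tau^2+\mathbf C\varepsilon+o(\sigma^2).\tag{8}
$$

**Lemma 3.** Let $(a,\varepsilon,u)\to(a^*,0,x^*)$ and $0<t\to0$. Suppose $\Phi_{a,\varepsilon}(u)-u\ge d$, where $d=O(t)$ and $\liminf\psi\cdot d/t>0$. Then eventually $|a|>b(\varepsilon)$.

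*Proof.* In this proof, set $f=0$ on negative arguments. Then $\Phi$ is monotone and $C^1$ near $x^*$. The range of $\mathrm{Id}-J$ is $\psi^\perp$, so we can write $d=\kappa\mathbf 1+(\mathrm{Id}-J)v$ with $\kappa=\psi\cdot d/\psi\cdot\mathbf 1$ and $v=O(t)$. Hence
$$\Phi_{a,\varepsilon}(u+v)-(u+v)\ge\kappa\mathbf 1-o(t)>0.$$
This inequality survives a slight shortening of the burst, and the positive part of $u+v$ is then a nonzero subsolution. ∎

**Proposition 1.** We have $0<\rho_-\le\rho_+\le1$, and $b(\varepsilon)=b_0-\Gamma\varepsilon+o(\varepsilon)$ for some $\Gamma\in(0,\infty)$.

*Proof.* If $B>A$, then (8) and Lemma 3 with $a=a^*$ and $u=x^*+\tau r$ give $|a^*|>b_0$, which is false.

By the Tarski–Seidenberg theorem, $b(\varepsilon)$ is semialgebraic. So $(b_0-b(\varepsilon))/\varepsilon$ has a limit $\Gamma\in[0,\infty]$. Shorten a critical burst by $\kappa\varepsilon$ and take $u=x^*$. As $C>0$, Lemma 3 applies for small $\kappa>0$, and thus $\Gamma>0$.

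Conversely, by (3), a sequence of $\varepsilon$-critical pairs $(a,u)$ with $\varepsilon\to0$ has a subsequence converging to a critical pair. Lengthen $a$ by $\kappa\varepsilon$ and remove the noise. The new erasures lie in or next to $I$, where $\psi_zf(y_z^*)>0$. For large fixed $\kappa$, Lemma 3 gives $b(\varepsilon)+\kappa\varepsilon>b_0$. Thus $\Gamma<\infty$. ∎

### B. Conditions for $\rho_+<1$

Let $\varepsilon^{\rm BP}=\min_{0<m\le1}m/f(g(m))$ be the uncoupled threshold. The function
$$\frac{n\,mg'(m)}{g(m)}=\frac{nq}{\sum_{j=0}^{q-1}(1-m)^{-j}}\tag{9}$$
decreases from $n$ to $0$. It equals one at the unique minimizer $m^\circ$.

**Proposition 2.**

(a) If $w\varepsilon^{\rm BP}\le1$, then
$$\rho_-=\rho_+=\rho^\circ:=\frac{(d_v-2)(1-m^\circ)}{(d_v-1)(d_c-2)\,m^\circ}\le\min\Big\{1-\frac1n,\ \frac1{\ln n}\Big\}.$$
For each $w$, this covers all but finitely many degree pairs.

(b) For each $d_v$ there is a $D$ such that $\rho_+<1$ for all $d_c\ge D$ and all $w$.

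(c) For $(d_v,d_c,w)=(3,6,3)$, we have $\rho_+<1$.

*Proof.* Take a critical pair and omit the stars. Since $g'^2/|g''|=\frac q{q-1}(1-g)$, the Cauchy–Schwarz inequality gives
$$\psi_z^2\le\tfrac q{q-1}(1-y_z)\,\big(K^\top(|g''(m)|\nu^2)\big)_z.$$
Also $2B=(n-1)\sum_{z\in I} r_z\psi_z^2/y_z$. Therefore
$$
2(A-B)\ge\sum_{z\in I}\frac{r_z\psi_z^2}{y_z}\,\chi(y_z),\qquad\chi(y)=\frac{q-1}q\,\frac y{1-y}-(n-1).\tag{10}
$$
Let $\Sigma=\sum_zx_z/w$, so that $m_i\le\Sigma$ for all $i$. Then $\Sigma\ge m^\circ$. Otherwise (9) would give $Jx>x$ on $I$, contrary to Lemma 2.

(a) A burst of length $w\varepsilon^{\rm BP}$ inside one position has the fixed point $x_z=wm^\circ$. Conversely, every critical pair satisfies $\Sigma\le(b_0/w)f(g(\Sigma))$. Hence $b_0=w\varepsilon^{\rm BP}$, $\Sigma=m^\circ$, and $y_z=g(\Sigma)$ on $I$. The last equality forces $|I|=1$. Cauchy–Schwarz is then tight, so
$$\rho=(n-1)\frac q{q-1}\,\frac{1-g(m^\circ)}{g(m^\circ)}=\rho^\circ.$$
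At $m=1/q$, (9) is at least $2e^{-1}/(1-8/27)>1$. So $m^\circ>1/q$ and $\rho^\circ<1-1/n$. By (9), $(1-m^\circ)^{1-q}\ge n$, which gives $\rho^\circ\le1/\ln n$. Finally, the choice $m=2\ln q/q$ shows that $\varepsilon^{\rm BP}\le2\ln q/(q-1)$.

(b) The bounds $\rho^\circ<1-1/n$ and $g(m^\circ)\ge1-1/e$ hold for all $q$. So there is an $\alpha>0$, depending only on $n$, such that $\chi(y)>0$ for $y\ge(1-2\alpha)g(m^\circ)$ and $(1-\alpha)^n>1/2$.

For large $q$, part (a) covers $w<1/\alpha$, so let $w\ge1/\alpha$. Erase $N=\lceil\alpha w\rceil$ full positions and put $x_z=1/2$ on them. Then $y_z\ge(1-\alpha)g(\alpha/2)$ there, so $x$ is a subsolution for large $q$. Hence $b_0\le N$, and critical pairs have $|I|\le N+1$. At least $w-N\ge(1-2\alpha)w$ check positions then see all of $I$. Thus $y_z\ge(1-2\alpha)g(m^\circ)$ on $I$, and (10) is positive.

(c) The vector $x=(0.6,0.3)$ is a subsolution for $a=(1,0.63)$. So $b_0\le1.63$ and $|I|\le3$. Here $m^\circ>0.26$, $g(\Sigma)>0.778$ and $\varepsilon^{\rm BP}>0.429$. Moreover, $\chi(y)>0$ for $y>5/9$.

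Let $|I|\le2$. As $x_z\le g(\Sigma)^2\le\Sigma/0.429$ and $\sum_z x_z=3\Sigma$, there are two positions, each with $x_z/3>0.057$. Hence $3y_z=2g(\Sigma)+g(x_z/3)>1.8$, and (10) is positive.

Let $I=\{1,2,3\}$ after relabeling, so that $a_2=1$ and $a_1+a_3\le0.63$. By concavity, $3y_2\ge2g(\Sigma)+g(y_2^2/3)$. Iterating gives the lower bounds $0.518$, $0.64$, $0.69$, $0.71$ on $y_2$. Thus $\chi(y_2)>0.95$ and $g(x_2/3)>0.6$.

It follows that $y_1>(0.778+0.6)/3$ and $\chi(y_1)>-0.33$. Position 1 has only one check position that it does not share with position 2. Since $g'\le5$ and $r_1=2a_1y_1\psi_1$, we get $\psi_1\le\psi_2+\frac{10}9a_1y_1\psi_1$. If $\chi(y_1)<0$, then $y_1<5/9$, and hence $\psi_1^3\le4.39\,\psi_2^3$. The same holds for position 3. The sum in (10) is therefore
$$2\sum_za_z\psi_z^3\chi(y_z)\ge2\psi_2^3\,(0.95-0.63\cdot4.39\cdot0.33)>0.\qquad∎$$

## IV. The Maximum Burst Length in the Weak-Noise Regime

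### A. Second-Order Expansion of Density Evolution

Small perturbations of an erasure density need not be small in total variation. The main task is to show that third-order terms are nevertheless negligible.

**Lemma 4.** Consider a sequence of channels $\mathsf c$ with $0<h=H(\mathsf c)\to0$, bursts with $|a|\le b_0$, and vectors $\mathsf x$ of densities. Assume that $\mathsf x-\mathsf T(\mathsf x)=O(h)$ and that $\max_zZ(\mathsf x_z)$ stays away from zero. Put
$$\bar x=\mu(\mathsf x),\qquad\delta=\mathsf x-\bar x\mathsf e,\qquad\sigma^2=h+\sum_z\|\delta_z\|^2.$$
Along a subsequence, $(a,\bar x)$ tends to a critical pair and $\sigma\to0$. Moreover, $\delta=r\xi+o(\sigma)$ for some $\xi\in V$ with $\mu(\xi)=0$, so that $\sigma^2\asymp h+\|\xi\|^2$.

For fixed $\mathsf t\in V$ with $H(\mathsf t)=1$, let $P(\xi)=\sum_k\gamma_k\mu_k(\mathsf t)\mu_k(\xi)^2$ and $Q(\xi)=\int\hat{\mathsf t}\,\hat\xi^2\,d\varpi$. Then
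$$
\langle\mathsf t,\mathsf T(\mathsf x)\rangle=\Phi_{a,0}(\bar x)+\bar J\langle\mathsf t,\delta\rangle+\mathbf C\langle\mathsf t,\mathsf c\rangle-\mathbf AP(\xi)+\mathbf BQ(\xi)+o(\sigma^2),\tag{11}
$$
$$
\mu(\mathsf T(\mathsf x))\ge\Phi_{a,0}(\bar x)+\mathbf C\mu(\mathsf c)+\ln2\,\mathbf B\|\xi\|^2-o(\sigma^2).\tag{12}
$$

*Proof.* *The limit.* Pass to a subsequence on which $a\to a^*$ and $\mathsf x\to\mathsf x^*$ weakly. Then $\mathsf x^*$ is a nonzero noise-free fixed point. By (5), $x^*=Z(\mathsf x^*)$ is a subsolution. Hence $|a^*|=b_0$, and Lemma 2 makes $x^*$ a fixed point. The Bhattacharyya inequality is thus tight at every check adjacent to $I$, which forces $\mathsf x^*=x^*\mathsf e$. Dominated convergence in (7) gives $\sigma\to0$.

*Check nodes.* Let $\bar m,\bar y$ correspond to $\bar x$ under (2), and write
$$\mathsf m_i^{\boxplus q}=g(\bar m_i)\mathsf e+g'(\bar m_i)(K\delta)_i-\mathsf R_i.$$
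By (4), $\mu_k(\mathsf R_i)$ is minus the Taylor remainder of $g$ at the increment $t_k=\mu_k((K\delta)_i)\in[-1,1]$. Since $\bar m_i$ stays away from one, uniformly in $k$,
$$\mu_k(\mathsf R_i)\asymp t_k^2,\qquad\mu_k(\mathsf R_i)=\tfrac12|g''(\bar m_i)|\,t_k^2+O(|t_k|^3).\tag{13}$$
In particular, $\mathsf R_i=O(\sigma)$ and $\mu(\mathsf R_i)=0$. Consequently $\eta:=\mathsf y-\bar y\mathsf e=K^\top(g'(\bar m)K\delta-\mathsf R)$ satisfies $\eta=O(\sigma)$ and $\mu(\eta)=0$.

*Variable nodes.* Write $\mathsf y_z^{\circledast n}=f(\bar y_z)\mathsf e+f'(\bar y_z)\eta_z+\mathsf S_z$. By (4), $\hat{\mathsf S}_z$ is the Taylor remainder of $f$ at the increment $\hat\eta_z$.

On $|\omega|\le\sigma^{-1/6}$, Lemma 1(b) gives $\hat\eta_z=o(1)$ uniformly. The complement has mass $o(\sigma^2)$ under $(1+4\omega^2)\,d\varpi$, and $|\hat\eta_z|\le2$ there. Hence
$$\mathsf S_z=o(\sigma),\qquad\int\big|\hat{\mathsf S}_z-\tfrac12f''(y_z^*)\hat\eta_z^2\big|\,d\varpi=o(\sigma^2).\tag{14}$$

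*The channel.* Let $\mathsf N_z=\mathsf c\circledast(\mathsf y_z^{\circledast n}-f(\bar y_z)\mathsf e)$. Lemma 1(a) gives $\|\mathsf N_z\|\le2\|\mathsf c\|=o(\sigma)$. By Cauchy–Schwarz, $\int|\hat{\mathsf N}_z|\,d\varpi\le\|\mathsf c\|\,O(\sigma)=o(\sigma^2)$. We have the exact decomposition
$$
\mathsf T(\mathsf x)=\Phi_{a,0}(\bar x)\mathsf e+\bar J\delta-af'(\bar y)K^\top\mathsf R+a\mathsf S+(1-a)\big(f(\bar y)\mathsf c+\mathsf N\big).\tag{15}
$$

*First order.* The functional $\mu$ is bounded. Applying it to (15) shows that $\bar x=\Phi_{a,0}(\bar x)+o(\sigma)$. Therefore
$$(\mathrm{Id}-J)\delta=-D_fK^\top\mathsf R+o(\sigma).$$
Multiplying by $\psi^\top$ gives $\sum_i\nu_i\mathsf R_i=o(\sigma)$. All coordinates $\mu_k(\mathsf R_i)$ are nonnegative, so no cancellation is possible. Thus $\mathsf R_i=o(\sigma)$ whenever $\nu_i>0$.

Only these $i$ enter $D_fK^\top\mathsf R$, so $(\mathrm{Id}-J)\delta=o(\sigma)$. It follows that $\delta=r\xi+o(\sigma)$ with $\xi=\psi\cdot\delta/\psi\cdot r$. If $\nu_i=0$, then $(K\delta)_i=o(\sigma)$, and again $\mathsf R_i=o(\sigma)$. Hence $\eta=\psi\xi+o(\sigma)$.

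*Second order.* By (13) and Cauchy–Schwarz, $\sum_k\gamma_k|t_k|^3=O(\sigma\|\mathsf R_i\|)=o(\sigma^2)$. Consequently,
$$\sum_k\gamma_k\big|\mu_k(\mathsf R_i)-\tfrac12|g''(m_i^*)|\,\nu_i^2\mu_k(\xi)^2\big|=o(\sigma^2).$$
Both $\mu_k(\mathsf t)$ and $\hat{\mathsf t}$ are bounded. Pair (15) with $\mathsf t$, using the sum in (7) for $\mathsf R$ and $\mathsf c$, and the integral for $\mathsf S$ and $\mathsf N$. This gives (11).

Supermultiplicativity of $\mu$ gives $\mu(\mathsf S_z)\ge0$ and
$$\mu(\mathsf T(\mathsf x))\ge\Phi_{a,\mu(\mathsf c)}(\bar x)+a\,\mu(\mathsf S).$$
This proves (12) outside $I$, where $\mathbf B_z=0$. For $z\in I$ we have $y_z^*>0$, so convexity of $f$ on $[0,1]$ gives $\hat{\mathsf S}_z\ge0$ on $|\omega|\le\sigma^{-1/6}$. By (6),
$$\mu(\mathsf S_z)\ge\ln2\int\hat{\mathsf S}_z\,d\varpi-o(\sigma^2),$$
and (14) completes the proof. ∎

### B. Bounds on the Loss

Define the *equivalent erasure probability*
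$$E(\mathsf c)=\frac{b_0-b_{\rm BP}(\mathsf c)}\Gamma.$$
By Proposition 1, a BEC($h$) has $E=h+o(h)$.

**Theorem 1.** Fix an ensemble as in Section II-A and a density $\mathsf s$ with $\hat{\mathsf s}\ge0$. Uniformly over BMS channels $\mathsf c$, as $h=H(\mathsf c)\to0$,
$$
E(\mathsf c)\le\frac{h-(1-\rho_+)H(\mathsf c\circledast\mathsf s)}{1-(1-\rho_+)H(\mathsf s)}+o(h),\tag{16}
$$
$$
E(\mathsf c)\ge\frac{(1-\rho_-)\mu(\mathsf c)+\rho_-h\ln2}{1-\rho_-+\rho_-\ln2}-o(h).\tag{17}
$$
In particular, $\mathsf s=0$ gives $E(\mathsf c)\le h+o(h)$.

*Proof.* Each step compares $b_{\rm BP}(\mathsf c)$ with $b(\varepsilon)$ for some $\varepsilon=O(h)$. Proposition 1 turns this into a bound on $E$. Each comparison is proved by contradiction along a sequence with $h\to0$, which gives uniformity.

*Step 1: $E\le h+o(h)$.* Fix $\lambda\in(0,1)$ and put $\varepsilon=(1+2\lambda)h$. Suppose that a burst with $|a|<b(\varepsilon)$ is fatal for $\mathsf c$, with fixed point $\mathsf x$. By (3) and (5), Lemma 4 applies. Put
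$$u=(1+\lambda)H(\mathsf x)-\lambda\mu(\mathsf x)=\bar x+(1+\lambda)H(\delta).$$
Combine (11) for $\mathsf t=\mathsf e$ with (12) and (8):
$$
\Phi_{a,\varepsilon}(u)-u\ge\lambda h\,\mathbf C+\lambda\ln2\,\|\xi\|^2\,\mathbf B+(1+\lambda)\big(\|\xi\|^2-(1+\lambda)H(\xi)^2\big)(\mathbf A-\mathbf B)-o(\sigma^2).
$$
Since $\mu_1(\xi)=0$, we have $H(\xi)^2\le(1-\gamma_1)\|\xi\|^2\le\|\xi\|^2/2$. Also $A\ge B$. So the scalar product of the right side with $\psi$ is at least a positive multiple of $\sigma^2$. Lemma 3 gives $|a|>b(\varepsilon)$, a contradiction. Letting $\lambda\to0$ proves the claim, and with it (16) when $\rho_+=1$.

*Step 2: (16) for $\rho_+<1$.* Fix $0\le\lambda<1-\rho_+$ and $\kappa>0$, and put
$$\mathsf t=\frac{\mathsf e-\lambda\mathsf s}{1-\lambda H(\mathsf s)},\qquad\varepsilon=\langle\mathsf t,\mathsf c\rangle+\kappa h.$$
Again suppose that a burst with $|a|<b(\varepsilon)$ has a nonzero fixed point $\mathsf x$. Let $u=\langle\mathsf t,\mathsf x\rangle$, $\tau=\langle\mathsf t,\xi\rangle$ and $\xi'=\xi-\tau\mathsf e$. Then $P(\xi')=P(\xi)-\tau^2$, and likewise for $Q$. By (8) and (11),
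$$\Phi_{a,\varepsilon}(u)-u=\kappa h\,\mathbf C+\mathbf AP(\xi')-\mathbf BQ(\xi')+o(\sigma^2).$$
Since $\mu_k(\mathsf s)\le1$ and $\hat{\mathsf s}\ge0$,
$$AP(\xi')-BQ(\xi')\ge A\,\frac{1-\lambda-\rho}{1-\lambda H(\mathsf s)}\,\|\xi'\|^2.$$
Moreover $\tau=-\mu(\xi')$, so $\|\xi\|=O(\|\xi'\|)$. Lemma 3 gives the same contradiction as before. Now let $\kappa\to0$ and $\lambda\uparrow1-\rho_+$. The ratio $\langle\mathsf t,\mathsf c\rangle/h$ converges uniformly in $\mathsf c$, and (16) follows.

*Step 3: (17).* Let $E^-$ be the fraction in (17). Fix $0<\kappa<\rho_-\ln2$ and put $\varepsilon=E^--\kappa h\in(0,h)$. Choose an $\varepsilon$-critical pair $(a,u)$, and suppose that $a$ is not fatal for $\mathsf c$. Along a subsequence, $(a,u)$ tends to a critical pair with support $I$. We construct an approximate fixed point of $\mathsf T$ whose MMSE stays close to $u$.

Put $v_z=u_z$ on $I$ and $v_z=(u_z-2\varepsilon)^+$ elsewhere. Then $\Phi_{a,0}(v)\ge v-O(h)$. Outside $I$ we have $a_z\to0$, so eventually $\Phi_{a,0}(v)_z\ge v_z$ there. Consider the map
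$$\mathsf x\mapsto(1-\theta)\mathsf T(\mathsf x)+\theta\mathsf e,$$
where $\theta_z\ge0$ is the least number that makes the MMSE of component $z$ at least $v_z$. This map is continuous because $v_z<1$. By the Schauder–Tychonoff theorem, it has a fixed point $\mathsf x$.

Its MMSE satisfies $\bar x\ge v$. By (5), $\theta=O(h)$, and $\theta_z=0$ outside $I$. Since $a$ is not fatal, some $\theta_z$ is positive. So $\bar x_z=v_z$ at some $z\in I$.

For $z\in I$ and $|z'-z|=1$, the form of (2) gives a fixed $\kappa'>0$ with
$$\bar x_z-v_z\ge\Phi_{a,0}(\bar x)_z-\Phi_{a,0}(v)_z-O(h)\ge\kappa'(\bar x_{z'}-v_{z'})-O(h).$$
Propagating from the point of equality shows that $\bar x_z-u_z=O(h)$ in and next to $I$. At all other positions $a_z=0$ eventually, so $\bar x_z,u_z\le h$. Thus $\bar x=u+O(h)$, and Lemma 4 applies with the same critical pair.

Let $J'$ be the Jacobian of $\Phi_{a,\varepsilon}$ at $u$. By Lemma 2, it has a nonnegative left eigenvector $\psi'$ with eigenvalue one. We can normalize it so that $\psi'\to\psi$. Since $\bar J=J'+O(h)$,
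$$\psi'\cdot(\Phi_{a,0}(\bar x)-\bar x)=-C\varepsilon+o(h),\qquad\psi'\cdot(\bar J-\mathrm{Id})H(\delta)=o(h).$$
By construction, $\bar x\ge\mu(\mathsf T(\mathsf x))$ and $\bar x+H(\delta)\ge H(\mathsf T(\mathsf x))$. Take the scalar product of $\psi'$ with (12), and with (11) for $\mathsf t=\mathsf e$. We obtain
$$C(\varepsilon-\mu(\mathsf c))\ge\ln2\,B\|\xi\|^2-o(\sigma^2),\qquad(A-B)\|\xi\|^2\ge C(h-\varepsilon)-o(\sigma^2).$$
The first inequality shows that $\sigma^2=O(h)$. Eliminating $\|\xi\|^2$ gives
$$(1-\rho)(\varepsilon-\mu(\mathsf c))\ge\rho\ln2\,(h-\varepsilon)-o(h).$$
As $\mu(\mathsf c)\le h$, the fraction in (17) is nondecreasing in $\rho_-$. Hence $\varepsilon\ge E^--o(h)$, a contradiction. So $b_{\rm BP}(\mathsf c)\le b(\varepsilon)$ for small $h$, and $\kappa\to0$ proves (17). ∎

### C. Channels of Equal Capacity

**Corollary 1.** Put $G_\rho=(1-\rho)\mu(\mathsf c)+\rho h$. As $h\to0$, uniformly over BMS channels,
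$$\ln2\;G_{\rho_-}-o(h)\le E(\mathsf c)\le2G_{\rho_+}+o(h).$$
With $\Theta=\ln2/(1-\rho_-+\rho_-\ln2)$, all limit points of $E/h$ lie in
$$
\Big[\Theta,\ \frac{1-\frac59(1-\rho_+)}{1-0.45(1-\rho_+)}\Big]\ \text{ for the BiAWGN channel},\qquad[\rho_-\Theta,\ \rho_+]\ \text{ for the BSC}.
$$

*Proof.* Let $\mathsf s_t$ be the $\circledast$-square of the BSC($t$), $0<t<1/2$, so that $\hat{\mathsf s}_t\ge0$. By (7) and $\mu_k\le k\mu$,
$$0\le h-H(\mathsf c\circledast\mathsf s_t)\le S_t\,\mu(\mathsf c),\qquad S_t=\sum_kk\gamma_k(1-\mu_k(\mathsf s_t))<\infty.$$
For $t=1/6$ we have $Z(\mathsf s_t)=5/9$, $H(\mathsf s_t)<0.45$ and $S_t=\frac13\log_25<1$. Theorem 1 now gives the first claim.

For the BSC, $\mu(\mathsf c)=4p(1-p)=o(h)$, so $H(\mathsf c\circledast\mathsf s_t)/h\to1$ for every fixed $t$. Apply Theorem 1 and let $t\to0$.

A Gaussian LLR of mean $\vartheta$ has $\hat{\mathsf c}(\omega)=e^{-\vartheta(1/4+\omega^2)}$, which concentrates at $\omega=0$ as $\vartheta\to\infty$. By (6) and (7), $\mu(\mathsf c)/h\to\ln2$ and $H(\mathsf c\circledast\mathsf s)/h\to Z(\mathsf s)$. Take $\mathsf s=\mathsf s_{1/6}$. ∎

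If $\rho_+<1$, both upper endpoints are below one. Both channels then admit bursts longer than the BEC does, by a margin of order $h$. This applies to every ensemble in Proposition 2.

In case (a) of that proposition, the two intervals are also disjoint. For small $h$ and equal capacity,
$$b_{\rm BP}(\text{BEC})<b_{\rm BP}(\text{BiAWGN})<b_{\rm BP}(\text{BSC}).$$
For fixed $w$, the BSC ratio is at most $1/\ln(d_v-1)$ once $d_v$ is large. The table evaluates the bounds on $E/h$, rounded outward.

| $(d_v,d_c)$ | $w$ | $\rho$ | BEC | BiAWGN | BSC |
|---|---|---|---|---|---|
| $(3,6)$ | 2 | 0.355 | 1 | 0.77–0.91 | 0.27–0.36 |
| $(4,8)$ | 2 | 0.310 | 1 | 0.76–0.90 | 0.23–0.32 |
| $(3,12)$ | 2, 3, 4 | 0.380 | 1 | 0.78–0.91 | 0.29–0.39 |

**Remark 1:** For every ensemble, the limit points of the Gaussian ratio lie in $[\ln2,1]$. This is a rigorous weak-noise form of the observation in [6]. The agreement is that close because the MMSE of a weak Gaussian channel is comparable to its entropy, which is false for the BSC.

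**Remark 2:** The assumption $w\ge2$ served only to connect neighboring positions and to keep $x_z<1$. The proofs therefore also cover $w=L=1$, where the burst is random puncturing, $\Gamma=1-\varepsilon^{\rm BP}$ and $\rho=\rho^\circ$. Hence every uncoupled regular ensemble with $3\le d_v<d_c$ decodes on some channel of erasures and rare errors whose entropy exceeds $\varepsilon^{\rm BP}$.

## V. An Example with Large Degrees

The difference between channels can amount to the entire burst length. For this example, the known inequalities (5) suffice.

**Proposition 3.** Fix $w$, $L$ and $d_c/d_v>1$, and put $\beta=w\ln d_v/d_c$. As $d_v\to\infty$, uniformly over BMS channels,
$$b_{\rm BP}(\mathsf c)=(\beta-\mu(\mathsf c))^++o(\beta).$$
At entropy $h=2\beta$, the BEC and the BiAWGN channel eventually have $b_{\rm BP}=0$, while the BSC has $b_{\rm BP}/b_0\to1$.

*Proof.* Fix a small $\kappa>0$. Place a burst of length $((1+2\kappa)\beta-\mu(\mathsf c))^+$ inside one position. Put $x_z=(1+\kappa)\beta$ there and zero elsewhere. Then $f(y_z)\to1$, so $x$ is eventually a subsolution of $\Phi_{a,\mu(\mathsf c)}$. By (5), the burst is fatal.

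Conversely, let $|a|+\mu(\mathsf c)\le(1-\kappa)\beta$ and let $\mathsf x$ be a fixed point. Then $\mu(\mathsf x_z)\le(1-\kappa)\beta$ for all $z$. Suppose inductively that $\mu(\mathsf x_{z'})=o(\beta)$ for all $z'<z$. The leftmost check position of $z$ then gives $1-\mu(\mathsf y_z)\ge d_v^{-1+\kappa/2}$ for large $d_v$. Hence
$$\mu(\mathsf x_z)\le Z(\mathsf x_z)\le\mu(\mathsf y_z)^{n/2}=o(q^{-2}),$$
which continues the induction. By (3) and (5), $\mathsf x=0$.

At $h=2\beta$, the ratio $\mu(\mathsf c)/\beta$ tends to $2$, $2\ln2$ and $0$ for the three channels. The first two limits exceed one, so the fatal burst constructed above has length zero. ∎

## VI. Conclusion

We have bounded the burst length that a regular SC-LDPC ensemble loses to weak background noise. To first order, the erasure curve of [6] is a guarantee for every BMS channel of the same capacity. When $\rho_+<1$, it is strictly pessimistic for the Gaussian channel and the BSC. When $w\varepsilon^{\rm BP}\le1$, the first-order loss of every channel is determined within a factor of three by its MMSE and its entropy.

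We have not determined the exact Gaussian and BSC slopes, and Theorem 1 does not address moderate noise. We have also not proved $\rho_+<1$ outside Proposition 2. For a given ensemble, that condition involves only the scalar noise-free recursion.
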